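# CONVERGENCE AND CYCLING THEOREMS FOR AVERAGED BREGMAN RESOLVENTS AND A MIXED EQUILIBRIUM PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the kernels for which Bregman proximal steps for monotone mixed equilibrium problems can be averaged. Let $K$ be differentiable and strictly convex on an open convex subset $U$ of a Euclidean space. We allow problems on compact convex subsets of all powers $U^d$, with the sum of $d$ copies of $K$ as kernel. The Mann iteration converges for all these problems, and all parameters in $(0,1]$ bounded away from zero, if and only if the symmetrized Bregman distance of $K$ is convex in each variable. This condition covers the Burg entropy and the log-determinant. If $U$ is the whole space and $K$ is not quadratic, then every nondegenerate affine scheme with constant coefficients and finite memory either reduces to the plain proximal method or cycles on a strongly monotone affine problem in some power of $U$. Over-relaxation and inertia cycle in the same sense for every nonquadratic Legendre kernel.

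*2020 Mathematics Subject Classification.* 47H05, 47J25, 65K15, 90C33.

*Key words and phrases.* Mixed equilibrium problem, Bregman distance, Mann iteration, inertial method, periodic orbit.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space, let $\varphi:C\to\mathbb R$, and let $\Theta:C\times C\to\mathbb R$ vanish on the diagonal. The mixed equilibrium problem asks for $x^*\in C$ with

$$\text{(MEP)}\qquad \Theta(x^*,z)+\varphi(z)-\varphi(x^*)\ge0,\quad\forall z\in C.$$

We write $\Omega$ for its solution set. Convex programs, variational inequalities and saddle point problems all have this form [4].

Following Ceng and Yao [6], Yao, Zhou and Liou [16] regularized (MEP) by means of a kernel $K$ and a mapping $\eta$. Their weakly convergent algorithm is

$$\text{(YZL)}\qquad\begin{cases}\Theta(y_n,z)+\varphi(z)-\varphi(y_n)+\frac1r\langle K'(y_n)-K'(x_n),\eta(z,y_n)\rangle\ge0,\quad\forall z\in C,\\ x_{n+1}=(1-\alpha_n)x_n+\alpha_n[\delta y_n+(1-\delta)T^ny_n],\end{cases}$$

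where $T$ is an asymptotically $k$-strict pseudo-contraction. They assume that the resolvent $S_r:x_n\mapsto y_n$ is firmly nonexpansive and that the constants of $K$ and $\eta$ satisfy $\sigma\ge\lambda\nu$. By Lemma 2.1 below, this inequality forces $S_r$ to be the ordinary Euclidean resolvent. Thus their theorem does not say what happens when the kernel really changes the geometry.

A general $T$ is incompatible with such a change for an elementary reason (Remark 3.2). The substantial case is $T=I$. With $\eta(x,y)=x-y$, the mapping $S_r$ is the Bregman resolvent and the algorithm becomes

$$\text{(M)}\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_nS_rx_n.$$

For $\alpha_n\equiv1$ this is the Bregman proximal method [8]. For a quadratic kernel, every constant $\alpha_n\equiv\alpha\in(0,2)$ gives convergence [9]. So does the inertial method

$$\text{(I)}\qquad x_{n+1}=S_rx_n+\gamma(S_rx_n-S_rx_{n-1})$$

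when $0\le\gamma<1/3$ [1]. For other kernels one can average the gradients instead of the points [3]. To average the points themselves, the classical approach uses convexity of the Bregman distance $D(p,x)=K(p)-K(x)-\langle K'(x),p-x\rangle$; see [5], and [2] for a study of this property. Writing $U$ for the domain of $K$, the relevant condition is

$$\text{(K0)}\qquad x\mapsto D(p,x)\ \text{ is convex for every }p\in U.$$

It excludes the logarithmic barriers. Moreover, the failure of a convergence proof does not show that the algorithm fails. The problem is therefore to decide exactly which kernels allow averaging, and which allow extrapolation.

In this paper we solve this problem for finite-dimensional kernels that may be repeated over any number $d$ of blocks, as coordinatewise entropies are. The decisive condition is

$$\text{(K1)}\qquad x\mapsto\langle K'(x),x-p\rangle\ \text{ is convex for every }p\in U.$$

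It says that $D(p,x)+D(x,p)$ is convex in each variable. We prove the following.

1. The iteration (M) converges for all $d$, all monotone problems on compact convex subsets of $U^d$, and all $\alpha_n\in[a,1]$ with $a>0$, if and only if (K1) holds (Theorem 3.4).
2. For convex averaging with constant weights and arbitrary finite memory, with positive weight on the current step, the exact condition is (K0) (Theorem 3.5).
3. If $U$ is the whole space and $K$ is not quadratic, every nondegenerate affine scheme with constant coefficients and finite memory has a periodic orbit for some $d$, unless it reduces to the plain proximal method (Theorem 3.3).
4. For every nonquadratic Legendre kernel, (M) with constant $\alpha\in(1,2)$ and (I) with $\gamma\in(0,1)$ have periodic orbits for some $d$ (Corollary 3.1).

These orbits lie inside $U^d$ and occur for strongly monotone affine operators. We do not estimate $d$, and we claim no characterization for a fixed $d$.

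The sufficiency proofs refine the classical convexity argument. The main work is in the converses. If a scheme has no periodic orbit, a separation argument produces a Fourier multiplier that certifies this. A nonquadratic kernel couples different frequencies, which forces the multiplier to be almost constant at low frequencies. We then test it on suitable closed curves. Harmonic decompositions of cycles were used for the heavy-ball method in [11]. The separation step is in the spirit of the lossless S-procedure [14], and the coupling identities are the Manley–Rowe relations [13].

## 2. Preliminaries

By a *problem* we mean a triple $(C,\Theta,\varphi)$ as above in which $\varphi$ is convex and lower semicontinuous and $\Theta$ satisfies the conditions of [16]:

(H1) $\Theta(x,y)+\Theta(y,x)\le0$ for all $x,y\in C$;

(H2) $\Theta(\cdot,y)$ is concave and upper semicontinuous for each $y\in C$;

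(H3) $\Theta(x,\cdot)$ is convex for each $x\in C$.

Note that (K1) is exactly (H2) for the bifunction $\langle K'(x),y-x\rangle$. We first examine the hypothesis on the kernel in [16].

**Lemma 2.1.** *Suppose that $K'$ is $\nu$-Lipschitz on $C$ and that, for all $x,y\in C$, we have $\eta(x,y)=-\eta(y,x)$, $\|\eta(x,y)\|\le\lambda\|x-y\|$ and*
$$K(y)-K(x)-\langle K'(x),\eta(y,x)\rangle\ge\tfrac\sigma2\|x-y\|^2 .$$
*If $\sigma\ge\lambda\nu>0$, then $\langle K'(y)-K'(x),\eta(z,y)\rangle=\lambda\nu\langle y-x,z-y\rangle$ for all $x,y,z\in C$.*

*Proof.* Interchanging $x$ and $y$ and adding gives
$$\sigma\|x-y\|^2\le\langle K'(y)-K'(x),\eta(y,x)\rangle\le\lambda\nu\|x-y\|^2.$$
Equality holds throughout. Hence $\|K'(y)-K'(x)\|=\nu\|y-x\|$ and $\eta(y,x)=\frac\lambda\nu(K'(y)-K'(x))$. The assertion follows by polarization. □

From now on $E$ is a finite-dimensional real Hilbert space, $U\subset E$ is nonempty, open and convex, and $\eta(x,y)=x-y$. A *kernel* is a differentiable strictly convex function $K:U\to\mathbb R$. Its gradient is automatically continuous. We call $K$ *quadratic* if it is the restriction of a polynomial of degree two. We call it *Legendre* if $\|K'(x_n)\|\to\infty$ whenever $x_n$ tends to a boundary point of $U$. This requirement is empty when $U=E$.

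Put
$$K_d(x^1,\dots,x^d)=K(x^1)+\dots+K(x^d)\quad\text{on }U^d.$$
Conditions (K0) and (K1) pass from $K$ to $K_d$. Since
$$D(p,x)+K(x)=K(p)+\langle K'(x),x-p\rangle,\tag{1}$$
(K0) implies (K1). We also use the three-point identity
$$\langle K'(y)-K'(x),y-p\rangle=D(p,y)+D(y,x)-D(p,x).\tag{2}$$

For $r>0$ and $x\in U$, let $S_rx$ denote a point $y\in C\cap U$ such that
$$\Theta(y,z)+\varphi(z)-\varphi(y)+\tfrac1r\langle K'(y)-K'(x),z-y\rangle\ge0,\quad\forall z\in C.\tag{3}$$
A problem is *compact* if $C$ is a compact subset of the domain of the kernel. The next lemma is standard.

**Lemma 2.2.**

(i) *$S_rx$ is unique if it exists. For a compact problem it exists, and $\Omega\ne\emptyset$.*

(ii) *If $y=S_rx$ and $z\in C$, then*
$$\langle K'(y)-K'(x),y-z\rangle\le-r[\Theta(z,y)+\varphi(y)-\varphi(z)].$$
*In particular, $D(p,y)+D(y,x)\le D(p,x)$ for $p\in\Omega\cap U$.*

(iii) *If $x_n\to w\in U$ and $S_rx_n\to w$, then $w\in\Omega$.*

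*Proof.* If $y$ and $y'$ satisfy (3), adding the two inequalities and using (H1) gives $\langle K'(y)-K'(y'),y-y'\rangle\le0$. Thus $y=y'$.

Ky Fan's inequality [10] states that if $C$ is compact and convex, and $f$ is upper semicontinuous in its first variable, convex in its second and zero on the diagonal, then $f(y,\cdot)\ge0$ for some $y\in C$. Applying it to (3) and to (MEP) completes (i).

Part (ii) follows from (3), (H1) and (2). For (iii), take the upper limit in (3). □

**Lemma 2.3.** *Let $p\in U$, $c\ge0$ and $B=\{x\in U:D(p,x)\le c\}$.*

(i) *$K'$ is bounded on $B$.*

(ii) *Under* (K1), *the function $f_p(x)=\langle K'(x),x-p\rangle$ is strictly convex.*

(iii) *If $K$ is Legendre and satisfies* (K1), *then $B$ is compact.*

*Proof.* Choose $\rho>0$ such that the closed ball of radius $2\rho$ about $p$ lies in $U$.

(i) For $\|u\|\le\rho$, convexity gives $\langle K'(x),u\rangle\le K(p+u)-K(p)+D(p,x)$.

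(ii) Suppose that $f_p$ is affine on a segment $[x,y]$ with $x\ne y$. For $\|u\|\le\rho$ it is the mean of the convex functions $f_{p+u}$ and $f_{p-u}$, so both are affine there. Hence $K'$ is affine on $[x,y]$. But then $f_p(x+s(y-x))$ is a quadratic in $s$ with leading coefficient $\langle K'(y)-K'(x),y-x\rangle>0$, a contradiction.

(iii) By (i), $B$ is closed in $E$. Let $\|u\|=\rho$ and $k(t)=K(p+tu)$. By (K1), $tk'(t)$ is convex. Its perspective $s\mapsto k'(1/s)$, $s>0$, is therefore convex where it is defined. Comparing slopes, we obtain
$$k'(t)-k'(s)\ge c_0\Big(\frac1s-\frac1t\Big)\qquad(2\le s\le t),$$
where $c_0=\min_{\|u\|=\rho}2(k'(2)-k'(1))>0$. Thus, for $t\ge2$ with $p+tu\in U$,
$$D(p,p+tu)=\int_0^t(k'(t)-k'(s))\,ds\ge c_0(\log(t/2)-1).$$
So $B$ is bounded. □

A *mollification* of $K$ is its convolution with a smooth probability density supported in a small ball about zero. It is smooth and convex on the corresponding inner parallel set of $U$. As the ball shrinks, the mollifications and their gradients converge locally uniformly to $K$ and $K'$. In particular, a nonquadratic kernel has a mollification whose third derivative is not identically zero.

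## 3. Main results

We begin with a parallel form of (M).

**Algorithm 3.1.** *Let $m$ problems be given, with resolvents $S_r^1,\dots,S_r^m$. Let $\alpha_{n,j}\ge a>0$ and $\sum_{j=1}^m\alpha_{n,j}\le1$. Starting from $x_0\in U$, put*
$$y_n^j=S_r^jx_n,\qquad x_{n+1}=x_n+\sum_{j=1}^m\alpha_{n,j}(y_n^j-x_n).$$

**Theorem 3.1.** *Let $K$ satisfy* (K1), *and let the problems have a common solution in $U$. Assume either that all the problems are compact, or that $K$ is Legendre and the resolvents are defined on all of $U$. Then $\{x_n\}$ converges to a common solution.*

*Proof.* Let $p\in U$ be a common solution and put $F_n(u)=\langle K'(u)-K'(x_n),u-p\rangle$. This function is convex and vanishes at $x_n$. Also $F_n(y_n^j)\le0$ by Lemma 2.2(ii). Therefore
$$D(p,x_{n+1})+D(x_{n+1},x_n)-D(p,x_n)=F_n(x_{n+1})\le0.\tag{4}$$

All the points $x_n$ and $y_n^j$ lie in one compact subset of $U$. In the first case we take the convex hull of $x_0$ and the constraint sets. In the second we use (4) and Lemmas 2.2(ii) and 2.3(iii). By (4), $D(x_{n+1},x_n)\to0$, and hence $x_{n+1}-x_n\to0$.

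Pass to a subsequence along which $x_n\to w$, $y_n^j\to w^j$ and $\alpha_{n,j}\to\bar\alpha_j\ge a$. Then $\sum_j\bar\alpha_j(w^j-w)=0$. The function $F(u)=\langle K'(u)-K'(w),u-p\rangle$ is strictly convex by Lemma 2.3(ii), and $F(w^j)\le0=F(w)$. This forces $w^j=w$ for every $j$. By Lemma 2.2(iii), $w$ is a common solution.

Now (4) with $p=w$ shows that $D(w,x_n)$ decreases to zero. Hence $x_n\to w$. □

For the converse we consider a larger family of methods.

**Algorithm 3.2.** *Let $a_j,b_j$ $(0\le j\le q)$ be real numbers with $\sum_j(a_j+b_j)=1$. Starting from $x_0,\dots,x_q$, put*
$$y_n=S_rx_n,\qquad x_{n+1}=\sum_{j=0}^q(a_jx_{n-j}+b_jy_{n-j}).\tag{5}$$
*The scheme is called nondegenerate if $\sum_jb_j\ne0$ and $1+\sum_jj(a_j+b_j)\ne0$.*

All schemes below are assumed nondegenerate. If the first requirement fails, every constant sequence satisfies (5). If the second fails, every arithmetic progression satisfies (5) with $S_r=I$.

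Define
$$P(z)=z-\sum_ja_jz^{-j},\qquad Q(z)=\sum_jb_jz^{-j},\qquad \ell(t)=\frac{P(e^{it})}{Q(e^{it})}.$$
Since $\ell(0)=1$ and $\ell(-t)=\overline{\ell(t)}$, there are real numbers $\tau$ and $\beta$ such that
$$\ell(t)=1+i\tau t+\tfrac12(\beta-\tau^2)t^2+O(t^3).\tag{6}$$
Here $\tau=(1+\sum_jj(a_j+b_j))/\sum_jb_j\ne0$. We shall need three examples.

| Scheme | $\tau$ | $\beta$ |
|---|---|---|
| (M) with $\alpha_n\equiv\alpha$ | $1/\alpha$ | $(1-\alpha)/\alpha^2$ |
| (I) | $1-\gamma$ | $-\gamma(1+\gamma)$ |
| $x_{n+1}=(1-\frac1q)y_n+\frac1qy_{n-q}$ | $2$ | $q-1$ |

We say that a scheme *cycles for $K$* if there exist $d\ge1$, a point $p\in U^d$, a linear operator $A$ on $E^d$ with $\langle Au,u\rangle>0$ for $u\ne0$, and nonconstant periodic sequences $\{x_n\},\{y_n\}\subset U^d$ which satisfy the affine recursion in (5) and
$$K_d'(x_n)-K_d'(y_n)=A(y_n-p).\tag{7}$$

In this situation, take any $r>0$ and any compact convex $C\subset U^d$ containing $p$ and both sequences. Put $\Theta(x,y)=r^{-1}\langle A(x-p),y-x\rangle$ and $\varphi=0$. This is a compact problem with $\Omega=\{p\}$ and $y_n=S_rx_n$. Thus Algorithm 3.2 fails to converge on it.

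We now prepare two lemmas. Let $\varepsilon\in(0,1)$ be so small that $\ell$ is defined on $[-\varepsilon,\varepsilon]$. For a large prime $N$ put
$$h=2\pi/N,\qquad\Gamma=h\mathbb Z\cap[-\varepsilon,\varepsilon],\qquad\Gamma_+=\Gamma\cap(0,\infty).$$
For an $E$-valued sequence $X(k)=\sum_{t\in\Gamma}\widehat X(t)e^{itk}$ on $\mathbb Z/N\mathbb Z$, let $LX$ be the sequence with Fourier coefficients $\ell(t)\widehat X(t)$. An even function $\mu:\Gamma\to\mathbb R$ acts as a multiplier in the same way. We call $X$ a *loop* if both $X$ and $LX$ take values in the domain of the kernel. The symbol $\operatorname{Av}$ denotes the mean over $k$, or over the angles on which an expression depends.

**Lemma 3.1.** *Suppose that the scheme does not cycle for $K$. For every sufficiently large prime $N$ there is an even function $\mu:\Gamma\to[0,1]$, with $\mu(0)=0$ and $\max\mu=1$, such that every loop satisfies*
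$$\operatorname{Av}\langle K'(X)-K'(LX),\mu LX\rangle\le0.\tag{8}$$
*The same $\mu$ works for every mollification of $K$.*

*Proof.* Since $P(1)\ne0$ and $P$ has finitely many zeros, no $N$th root of unity is a zero of $P$ when the prime $N$ is large.

For $t\in\Gamma_+$, let $(LX)_t$ be the part of $LX$ with frequencies $\pm t$, and put
$$g_t(X)=\operatorname{Av}\langle K'(X)-K'(LX),(LX)_t\rangle.$$
We claim that the convex cone generated by the vectors $(g_t(X))_{t\in\Gamma_+}$ misses the open positive orthant.

Suppose not. Approximating the weights by rational numbers and repeating loops, we find loops $X^1,\dots,X^s$ with $\sum_jg_t(X^j)>0$ for all $t\in\Gamma_+$. Put $d=sN$, and regard $x=(X^j)_j$ and $y=(LX^j)_j$ as points of $U^d$. Let $R$ be the orthogonal operator on $E^d$ which replaces $k$ by $k+1$ in every loop. Then $K_d'\circ R=R\circ K_d'$, the operator $P(R)$ is invertible, and $P(R)x=Q(R)y$.

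Decompose $y$ by frequency:
$$y=p+\sum_{t\in\Gamma_+}y^{(t)}.$$
The vector $p$ consists of the means of the loops, so $p\in U^d$ and $Rp=p$. By the choice of the loops,
$$\langle K_d'(x)-K_d'(y),y^{(t)}\rangle>0\qquad(t\in\Gamma_+).$$
In particular $y^{(t)}\ne0$. The planes $W_t=\operatorname{span}\{y^{(t)},Ry^{(t)}\}$ are mutually orthogonal, and $R$ rotates $W_t$ through the angle $t$. Let $W_0$ be the orthogonal complement of their sum. Write $\Pi_t$ and $\Pi_0$ for the orthogonal projections onto these spaces.

For $w$ in a sufficiently small closed ball of $W_0$ about zero, the points $y+w$ and $x(w)=P(R)^{-1}Q(R)(y+w)$ lie in $U^d$, and
$$v(w)=K_d'(x(w))-K_d'(y+w)$$
satisfies $\langle v(w),y^{(t)}\rangle>0$ for all $t\in\Gamma_+$. For small $\kappa>0$, the continuous map $w\mapsto\kappa\Pi_0v(w)$ sends this ball into itself. Let $w$ be a fixed point, given by Brouwer's theorem.

Define $A=\kappa^{-1}I$ on $W_0$. On $W_t$, let $A$ be the rotation followed by a dilation which sends $y^{(t)}$ to $\Pi_tv(w)$. Its symmetric part on $W_t$ is the positive scalar $\langle v(w),y^{(t)}\rangle/\|y^{(t)}\|^2$. Thus $A$ is strongly monotone and commutes with $R$, and $A(y+w-p)=v(w)$.

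Consequently $x_n=R^nx(w)$ and $y_n=R^n(y+w)$ are periodic and satisfy the affine recursion and (7). The sequence $\{y_n\}$ is not constant. Neither is $\{x_n\}$, since (7) determines $y_n$ from $x_n$. So the scheme cycles, and this contradiction proves the claim.

Separating the cone from the orthant gives a nonzero vector $\mu\ge0$ with $\sum_{t\in\Gamma_+}\mu(t)g_t(X)\le0$ for all loops. After normalization and even extension, this is (8).

Finally, $L$ fixes constants and $\mu$ annihilates them. Integrating (8) over small constant translates of $X$ proves it for a mollification. □

**Lemma 3.2.** *Suppose also that $K$ is not quadratic. Then $\varepsilon$ can be fixed so that, with a constant $M$ independent of $N$,*
$$\mu(h)\ge\tfrac12,\qquad|\mu(t)-\mu(h)|\le Mt\quad(t\in\Gamma_+).\tag{9}$$

*Proof.* Replace $K$ by a mollification for which there are $c$ and $u$ with $K'''(c)[u,u,u]\ne0$. On the two-dimensional torus put
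$$Z=c+Z_1+Z_2+Z_3,\qquad Z_1=su\cos\theta,\quad Z_2=su\cos\psi,\quad Z_3=su\sin(\theta+\psi).$$
Let $B_j=\operatorname{Av}\langle K'(Z),\dot Z_j\rangle$, where the dot is the derivative with respect to the phase $\theta$, $\psi$ or $\theta+\psi$, respectively. Taylor's formula gives
$$B_3=\tfrac14s^3K'''(c)[u,u,u]+O(s^4).$$
Fix a small $s$ such that $B_3\ne0$ and $Z$ stays in the domain. The derivatives $\partial_\theta K(Z)$ and $\partial_\psi K(Z)$ have mean zero, so $B_1=B_2=-B_3$.

Let $t_1,t_2$ and $t_3=t_1+t_2$ belong to $\Gamma_+$. If $\varepsilon$ is small, then
$$X(k)=Z(\theta\pm t_1k,\psi\pm t_2k)$$
is a loop, where the same sign is used in both places. Write $\partial=t_1\partial_\theta+t_2\partial_\psi$. By (6),
$$K'(X)-K'(LX)=\mp\tau\,\partial[K'(Z)]+O(t_3^2),\qquad \mu LX=\sum_j\mu(t_j)Z_j+O(t_3),$$
with the right sides evaluated at the shifted angles. The constants are independent of $N$ and of small $\varepsilon$, because $0\le\mu\le1$.

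Average (8) over $\theta,\psi$ and integrate by parts. This gives
$$\pm\tau\sum_j\mu(t_j)t_jB_j\le O(t_3^2).$$
Since both signs are allowed and $\tau B_3\ne0$, we obtain
$$\Big|\mu(t_3)-\frac{t_1\mu(t_1)+t_2\mu(t_2)}{t_3}\Big|\le M_0t_3,$$
with $M_0$ independent of $N$ and of small $\varepsilon$.

Every $t_3\in\Gamma_+$ other than $h$ is a sum of two elements of $\Gamma_+$ not exceeding $2t_3/3$. Induction therefore gives $|\mu(t)-\mu(h)|\le3M_0t$. Put $M=3M_0$ and choose $\varepsilon$ with $M\varepsilon\le1/2$. As $\max\mu=1$, it follows that $\mu(h)\ge1/2$. □

We can now prove the first cycling theorem.

**Theorem 3.2.** *Let $K$ be a nonquadratic kernel, and let $\tau,\beta$ be the numbers in* (6) *for a nondegenerate scheme. If*
$$\Lambda_p=\tau^2K+\beta D(p,\cdot)$$
*is not convex for some $p\in U$, then the scheme cycles for $K$.*

*Proof.* Suppose that it does not, so that (8) and (9) hold. Nonconvexity of $\Lambda_p$ persists under a sufficiently fine mollification. We may therefore assume that $K$ is smooth, and that $\Lambda_p''(c)[u,u]<0$ for some point $c$ of its domain and some $u$.

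We first find a trigonometric polynomial $Z$, with values in the domain, such that
$$\operatorname{Av}Z=p,\qquad J:=\operatorname{Av}\Lambda_p''(Z)[Z',Z']<0.\tag{10}$$
Choose a smooth periodic function $\chi\le1$ with mean zero which equals $1$ on an arc. Take its negative part so small that $p+\chi(c-p)$ stays in the domain. Let $\zeta\ne0$ be a smooth function supported in that arc, and consider
$$p+\chi(\theta)(c-p)+m^{-3/2}\big(\zeta(\theta)\sin m\theta\big)'u,\qquad m\in\mathbb N.$$
These curves have mean $p$. As $m\to\infty$, the last term tends uniformly to zero, while the mean square of its derivative tends to infinity. Hence the integral in (10) tends to $-\infty$. Fixing a large $m$ and taking a Fejér mean of high order gives (10).

Write $Z(\theta)=\sum_{|j|\le n}\widehat Z(j)e^{ij\theta}$. For small real $t$, let
$$Z^t(\theta)=\sum_{|j|\le n}\ell(jt)\widehat Z(j)e^{ij\theta},$$
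and let $Z_j^t$ be the part with indices $\pm j$. Put
$$G_j(t)=\operatorname{Av}\langle K'(Z)-K'(Z^t),Z_j^t\rangle\qquad(1\le j\le n).$$
Each $G_j$ is smooth and vanishes at zero, so $G_j(t)+G_j(-t)=O(t^2)$.

By (6), $Z^t=Z+\tau tZ'+\frac12(\tau^2-\beta)t^2Z''+O(t^3)$. For any smooth function $f$, Taylor's formula and integration by parts then give
$$\operatorname{Av}[f(Z^t)-f(Z)]=\tfrac12\beta t^2\operatorname{Av}f''(Z)[Z',Z']+O(t^3).$$
Also $D(Z^t,Z)=\frac12\tau^2t^2K''(Z)[Z',Z']+O(t^3)$. Using (2) and taking $f=D(p,\cdot)$, we get
$$\sum_jG_j(t)=\operatorname{Av}[D(p,Z)-D(p,Z^t)-D(Z^t,Z)]=-\tfrac12Jt^2+O(t^3).\tag{11}$$

For large $N$, apply (8) to the loops $k\mapsto Z(\theta\pm kh)$. Average over $\theta$ and add the two inequalities. By (9) and (11),
$$0\ge\sum_{j=1}^n\mu(jh)[G_j(h)+G_j(-h)]=-\mu(h)Jh^2+O(h^3).$$
Since $J<0$ and $\mu(h)\ge1/2$, this is impossible for large $N$. □

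On the whole space the obstruction is stronger. It applies even to schemes with $\beta=0$.

**Theorem 3.3.** *Let $K$ be a nonquadratic kernel on $U=E$. A nondegenerate scheme cycles for $K$ unless $\tau$ is an integer and $P(z)=z^\tau Q(z)$.*

In the exceptional case, cancelling the common factor $Q$ leaves $x_{n+\tau}=S_rx_n$. This is the plain proximal method run on $\tau$ interlaced sequences.

*Proof.* Suppose that the scheme does not cycle. We use (8) and (9) for a nonquadratic mollification, again denoted by $K$.

Fix $0<t<\varepsilon/3$, $u\in E$ and $\xi_1,\xi_2\in\mathbb C$. Put
$$f(\psi)=\operatorname{Re}(\xi_1e^{i\psi}+\xi_2e^{2i\psi}),\qquad f_*(\psi)=\operatorname{Re}(\ell(t)\xi_1e^{i\psi}+\ell(2t)\xi_2e^{2i\psi}).$$
Let $Z(\theta)$ and $\chi(\theta)$ be trigonometric polynomials with values in $E$ and $\mathbb R$, respectively, and put
$$V(\theta,\psi)=K'(Z+\chi fu)-K'(Z+\chi f_*u).$$
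Choose $t_N\in\Gamma_+$ with $t_N\to t$. For large $N$,
$$X(k)=Z(\theta+kh)+\chi(\theta+kh)f(\psi+kt_N)u$$
is a loop. By continuity of $\ell$, we have uniformly
$$K'(X(k))-K'(LX(k))=V(\theta+kh,\psi+kt_N)+o(1).$$

By (9), $\mu L$ sends the first summand of $X$ to $\mu(h)(Z(\theta+kh)-\operatorname{Av}Z)+o(1)$. By Parseval's identity and $0\le\mu\le1$, it sends the second to a function whose root mean square over $k,\theta,\psi$ is at most $\|\chi f_*u\|_2+o(1)$. Here $\|\cdot\|_2$ is the normalized $L^2$ norm on the torus. Averaging (8), using $\mu(h)\ge1/2$ and letting $N\to\infty$, we obtain
$$\operatorname{Av}\langle V,Z-\operatorname{Av}Z\rangle\le2\|V\|_2\|\chi f_*u\|_2.\tag{12}$$
By Fejér approximation and dominated convergence, (12) also holds for step functions $Z$ and $\chi$.

Take $(Z,\chi)=(c,1)$ on one half of the circle and $(c-2w,0)$ on the other half, where $c,w\in E$. The right side of (12) does not depend on $w$. The left side equals
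$$\tfrac12\big\langle\operatorname{Av}[K'(c+fu)-K'(c+f_*u)],w\big\rangle.$$
Since $w$ is arbitrary,
$$\operatorname{Av}K'(c+fu)=\operatorname{Av}K'(c+f_*u)\qquad(c,u\in E).$$

Replace $u$ by $su$, pair with $u$, and differentiate two and three times at $s=0$. A convex polynomial of degree at most three on $E$ has degree at most two. Hence neither the third nor the fourth derivative of $K$ vanishes identically, and we conclude that
$$\operatorname{Av}f^2=\operatorname{Av}f_*^2,\qquad\operatorname{Av}f^3=\operatorname{Av}f_*^3.$$
With $\xi_2=0$, the first identity gives $|\ell(t)|=1$. Since $\operatorname{Av}f^3=\frac34\operatorname{Re}(\xi_1^2\overline{\xi_2})$, the second gives $\ell(t)^2\overline{\ell(2t)}=1$. Thus $\ell(2t)=\ell(t)^2$ for all small $t>0$, and
$$\ell(t)=\lim_{n\to\infty}\ell(2^{-n}t)^{2^n}=e^{i\tau t}.$$

The rational function $F=P/Q$ therefore satisfies $zF'(z)=\tau F(z)$ on an arc, and hence identically. Its Laurent expansion at zero, together with $F(1)=1$, shows that $\tau$ is an integer and $F(z)=z^\tau$. □

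We next obtain the two characterizations.

**Theorem 3.4.** *For a kernel $K$, the following are equivalent.*

(i) *$K$ satisfies* (K1).

(ii) *For every $d$, every compact problem for $K_d$, every $r>0$, every $x_0\in C$ and every sequence $\alpha_n\in[a,1]$ with $a>0$, the iteration* (M) *converges to a solution.*

(iii) *There are arbitrarily small $\alpha\in(0,1)$ for which* (M) *with $\alpha_n\equiv\alpha$ does not cycle for $K$.*

*Proof.* Theorem 3.1, applied to $K_d$, shows that (i) implies (ii). A cycle gives a compact problem on which (M) does not converge, so (ii) implies (iii).

Suppose that (i) fails. Then $K$ is not quadratic, and by (1) the function $K+D(p,\cdot)$ is not convex for some $p$. Hence $\alpha^2\Lambda_p=K+(1-\alpha)D(p,\cdot)$ is not convex for all sufficiently small $\alpha>0$. By Theorem 3.2, (iii) fails. □

**Theorem 3.5.** *For a kernel $K$, the following are equivalent.*

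(i) *$K$ satisfies* (K0).

(ii) *Every scheme* (5) *with $a_j,b_j\ge0$, $a_0+b_0>0$ and $\sum_jb_j>0$ converges to a solution, for every $d$, every compact problem for $K_d$, every $r>0$ and all initial points in $C$.*

*Proof.* If (K0) fails, then $K$ is not quadratic and $4K+(q-1)D(p,\cdot)$ is not convex for some $p$ and large $q$. By Theorem 3.2, the third scheme in the table cycles. Thus (ii) fails.

Conversely, assume (K0). Let $p\in\Omega$, $u_n=D(p,x_n)$ and $c_j=a_j+b_j$, with $D$ formed from $K_d$. Convexity and Lemma 2.2(ii) give
$$u_{n+1}\le\sum_jc_ju_{n-j}-\sum_jb_jD(y_{n-j},x_{n-j}).\tag{13}$$
Put $w_j=c_j+\dots+c_q$ and $V_n=\sum_jw_ju_{n-j}$. Then $V_{n+1}-V_n=u_{n+1}-\sum_jc_ju_{n-j}$. By (13), $\{V_n\}$ converges and $D(y_n,x_n)\to0$. Every cluster point of $\{x_n\}$ is therefore a solution, by Lemma 2.2(iii).

We show that $\{u_n\}$ converges; compare Copson [7]. Let $u_{n_k}\to\bar u=\limsup u_n$. Since $c_0>0$, (13) forces $u_{n_k-1}\to\bar u$, and by repetition $u_{n_k-j}\to\bar u$ for each $j$. Hence $\lim V_n=\bar u\sum_jw_j$. As $w_0=1$, it follows that $\liminf u_n\ge\bar u$.

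Taking for $p$ a cluster point of $\{x_n\}$, we get $u_n\to0$. So $x_n\to p$. □

The following corollaries apply these theorems to familiar methods and kernels.

**Corollary 3.1.** *Let $K$ be a nonquadratic Legendre kernel. Then* (M) *cycles for $K$ for every constant $\alpha\in(1,2)$, and* (I) *cycles for $K$ for every $\gamma\in(0,1)$. If $U=E$, then* (M) *also cycles for every constant $\alpha\in(0,1)$.*

*Proof.* For $U=E$ apply Theorem 3.3. Neither $(z-1+\alpha)/\alpha$ nor $z^2/((1+\gamma)z-\gamma)$ is a power of $z$.

Let $U\ne E$. Both schemes under consideration have $\beta<0$. Take $p\in U$ and a boundary point $p+u$. Subtracting an affine function from $K$, we may assume that $K(p)=0$ and $K'(p)=0$. Put $k(t)=K(p+tu)\ge0$ for $0\le t<1$.

If $\Lambda_p$ were convex, then $\tau^2k+\beta(tk'-k)$ would be bounded below on $[0,1)$. Hence $k'\le M(1+k)$ on $[1/2,1)$ for some $M$. By Gronwall's inequality, $k$ and $k'$ would be bounded, and so would $D(p,p+tu)=tk'(t)-k(t)$. By Lemma 2.3(i), this contradicts the Legendre property. Now apply Theorem 3.2. □

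**Corollary 3.2.**

(i) *Let $U=(0,\infty)$ and $K''(x)=x^{-s}$. The statements of Theorem 3.4 hold exactly when $0\le s\le2$. Those of Theorem 3.5 hold exactly when $0\le s\le1$.*

(ii) *Let $U$ be a cone and let $K(tx)=K(x)-\vartheta\log t$ for $t>0$, with $\vartheta>0$. The statements of Theorem 3.4 hold exactly when $\langle K'(\cdot),p\rangle$ is concave for every $p\in U$. Those of Theorem 3.5 never hold.*

*Proof.* In (i), the second derivatives of the functions in (K1) and (K0) are $x^{-s}(2-s+sp/x)$ and $x^{-s}(1-s+sp/x)$. In (ii), we have $\langle K'(x),x\rangle=-\vartheta$, and $D(p,tp)=\vartheta(\log t+1/t-1)$ is not convex in $t$. □

The concavity in (ii) is known in interior point theory as negative curvature of the barrier [15]; see [12] for hyperbolic barriers. It holds for $K(X)=-\log\det X$, since $X\mapsto\operatorname{tr}(X^{-1}Y)$ is convex for positive definite $X$ and $Y$. The Burg entropy $-\log x$ is the endpoint $s=2$ in (i). For this kernel (M) converges as in Theorem 3.4, whereas Theorem 3.2 shows that the convex scheme $x_{n+1}=\frac56y_n+\frac16y_{n-6}$ cycles.

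**Corollary 3.3.** *Let $\alpha\in(0,1)$ and $\kappa>1$. There is a finite-dimensional instance of* (YZL), *with $T=I$, $\alpha_n\equiv\alpha$ and $\lambda\nu<\kappa\sigma$, whose iterates are periodic and nonconstant. It satisfies every hypothesis of* [16, Theorem 3.2] *other than $\sigma\ge\lambda\nu$ and firm nonexpansiveness of $S_r$.*

*Proof.* Apply Corollary 3.1 to $K(x)=x^2/2-s\cos x$ on $\mathbb R$ with small $s>0$, and use the compact problem described after (7). For $K_d$ we may take $\sigma=1-s$, $\nu=1+s$ and $\lambda=1$. The continuity assumptions of [16] hold in finite dimension, and its coercivity assumption holds because $C$ is bounded. □

**Remark 3.1.** For constant $\alpha\in(0,2)$, a cycle of (M) can be made attracting by allowing a nonsmooth $\varphi$. Take $r=1$ and let $C$ contain $p$ and the cycle in its interior. Split $A=A_0+A_1$ into its skew and symmetric parts. Put $\Theta(x,y)=\langle A_0(x-p),y-x\rangle$, $\varphi_0(x)=\frac12\langle A_1(x-p),x-p\rangle$ and
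$$\varphi(x)=\max_w\{\varphi_0(w)+\langle\varphi_0'(w),x-w\rangle+s\|x-w\|\},$$
where $w$ runs over $p$ and the points $y_n$. For small $s>0$, strict convexity of $\varphi_0$ shows that only the term indexed by $w$ is active at $w$. So $\partial\varphi(w)$ is the ball of radius $s$ about $\varphi_0'(w)$. Thus $p\in\Omega$, and $S_1x=y_n$ for all $x$ near $x_n$. A small deviation from the cycle is then multiplied by $1-\alpha$ at every step. Convergence therefore fails on an open set of initial points.

**Remark 3.2.** We explain the restriction to $T=I$. Let $U=C=E$, and suppose that $v=K'(x)-K'(y)$ is not parallel to $x-y$ for some $x\ne y$. Take $\Theta=0$ and $\varphi(z)=r^{-1}\max\{0,\langle v,z-y\rangle\}$. Let $T$ be the metric projection onto the hyperplane through $y+(x-y)/(1-\delta)$ with normal $x-y$. This hyperplane meets the half-space $\Omega$, so there is a common solution. However, $S_rx=y$ and $\delta y+(1-\delta)T^ny=x$ for $n\ge1$. Thus (YZL) is stationary at the point $x\notin\Omega$.

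**Remark 3.3.** The powers $K_d$ cannot be omitted from Theorem 3.4. In dimension one, Lemma 2.2(ii) places $S_rx$ between $x$ and every solution. Hence (M), with $\alpha_n\in[a,1]$, converges on one-dimensional compact problems for every kernel.

## References

[1] F. Alvarez and H. Attouch, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping*, Set-Valued Anal. **9** (2001), 3–11.

[2] H. H. Bauschke and J. M. Borwein, *Joint and separate convexity of the Bregman distance*, Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, 23–36, North-Holland, Amsterdam, 2001.

[3] H. H. Bauschke, J. M. Borwein, and P. L. Combettes, *Bregman monotone optimization algorithms*, SIAM J. Control Optim. **42** (2003), 596–636.

[4] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student **63** (1994), 123–145.

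[5] D. Butnariu, Y. Censor, and S. Reich, *Iterative averaging of entropic projections for solving stochastic convex feasibility problems*, Comput. Optim. Appl. **8** (1997), 21–39.

[6] L. C. Ceng and J. C. Yao, *A hybrid iterative scheme for mixed equilibrium problems and fixed point problems*, J. Comput. Appl. Math. **214** (2008), 186–201.

[7] E. T. Copson, *On a generalisation of monotonic sequences*, Proc. Edinburgh Math. Soc. **17** (1970), 159–164.

[8] J. Eckstein, *Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming*, Math. Oper. Res. **18** (1993), 202–226.

[9] J. Eckstein and D. P. Bertsekas, *On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators*, Math. Programming **55** (1992), 293–318.

[10] K. Fan, *A minimax inequality and applications*, Inequalities III, 103–113, Academic Press, New York, 1972.

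[11] B. Goujaud, A. Taylor, and A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291.

[12] O. Güler, *Hyperbolic polynomials and interior point methods for convex programming*, Math. Oper. Res. **22** (1997), 350–377.

[13] J. M. Manley and H. E. Rowe, *Some general properties of nonlinear elements. Part I. General energy relations*, Proc. IRE **44** (1956), 904–913.

[14] A. Megretski and S. Treil, *Power distribution inequalities in optimization and robustness of uncertain systems*, J. Math. Systems Estim. Control **3** (1993), 301–319.

[15] Yu. Nesterov and L. Tunçel, *Local superlinear convergence of polynomial-time interior-point methods for hyperbolicity cone optimization problems*, SIAM J. Optim. **26** (2016), 139–170.

[16] Y. Yao, H. Zhou, and Y.-C. Liou, *Weak and strong convergence theorems for an asymptotically k-strict pseudo-contraction and a mixed equilibrium problem*, J. Korean Math. Soc. **46** (2009), 561–576.
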